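# The Floor of the Gradient Glass: A Universal Law for Curvature of Expectation at Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss built from many rectified linear units has a gradient glass: squared changes in its gradient grow linearly with distance. Duersch et al. estimated the resulting rise in loss by reflecting random loss trajectories at a local floor. We ask what the rise is at the actual floor, a minimizer selected by the glass itself.

We answer this for an isotropic glass of $n\gg d$ units on $d$ parameters, added to an arbitrary background loss with bounded Hessian. At every near-minimizer, random perturbations of small size $\lambda$ per coordinate raise the expected loss by
$$\Big(\frac{\Gamma(1/4)^2}{6\sqrt{2\pi}}+o(1)\Big)\,d\sqrt\rho\,\lambda^{3/2},$$
where $\rho$ is the glass density. The constant, $0.8740\ldots$, does not depend on the background and is about $1.9$ times the reflection value. We also obtain the exact law for spherical Gaussian fields with any gradient-variation exponent between $0$ and $2$. The main step shows that roughness forces large families of near-minimizers at nearly every small scale, whatever the background.

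## 1 Introduction

This paper determines how fast a glassy loss rises around its own minimizers in high dimension.

The question comes from Duersch, Catanach, Safonov and Wendt [1]. They measured the mean squared change in a network's gradient under Rademacher perturbations of size $\lambda$, and found a power law $\lambda^p$ with $p<2$. They explained it by ReLUs with uniformly distributed pre-activations, each of which adds a pseudorandom jump to the gradient when it switches.

We study the isotropic form of this *gradient glass*. For $\theta\in\mathbb R^d$, let
$$\mathcal L(\theta)=\mathcal L_0(\theta)+\sqrt{\frac dn}\sum_{j=1}^n\zeta_j\,\mathrm{ReLU}\Big(y_j+\frac{g_j\cdot\theta}{\sqrt d}\Big).\tag{1}$$
The signs $\zeta_j=\pm1$ are uniform, the offsets $y_j$ are uniform on $[-\psi,\psi]$, and $g_j\sim N(0,I_d)$, all independently. The background $\mathcal L_0$ is smooth and deterministic.

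Fix a point with $|\theta|=r\sqrt d$. As $d\to\infty$, the gradient variation of the sum in (1), averaged over coordinates, tends to the probability that a unit switches. This is the probability that $y+rZ$ and $y+rZ+\lambda Z'$ have opposite signs, for independent standard normals $Z,Z'$. It equals $\rho(r)\lambda+o(\lambda)$, where
$$\rho(r)=\frac{\operatorname{erf}\big(\psi/(\sqrt2\,r)\big)}{\sqrt{2\pi}\,\psi}.\tag{2}$$
Thus $\rho$ is the glass density that Rademacher probes measure.

At a fixed point the glass is as likely to lower the loss as to raise it. To get a positive mean, Theorem 4 of [1] treats the coordinates independently and reflects each loss trajectory at a floor. With density $\rho$ in each coordinate, the resulting bound on the expected rise is
$$\sqrt{\tfrac{2}{3\pi}}\;d\sqrt\rho\,\lambda^{3/2}\approx0.4607\,d\sqrt\rho\,\lambda^{3/2}.\tag{3}$$
An actual floor arises by selection, because a minimizer is correlated with every unit. *What is the curvature of expectation there?*

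**Contributions.** We prove that at every near-minimizer, as $d\to\infty$ and $n/d\to\infty$, and then $\lambda\to0$,
$$\mathbb E_\sigma\mathcal L(\theta+\lambda\sigma)-\mathcal L(\theta)=\Big(\frac{\varpi}{3}+o(1)\Big)\,d\sqrt\rho\,\lambda^{3/2}.\tag{4}$$
Here $\sigma$ has i.i.d. entries of mean zero and variance one, and $\varpi=\Gamma(1/4)^2/(2\sqrt{2\pi})=2.6220\ldots$ is the lemniscate constant. So the exponent in (3) is correct at actual minimizers, but (3) is not an upper bound there. The derivation gives:

1. estimates for the loss across a thin spherical band;
2. arbitrarily many near-minimizers at nearly every small scale;
3. the exact rise for rough spherical Gaussian fields in any smooth background; and
4. the law (4) for the finite ReLU sum.

Section 2 reviews earlier work and Section 3 states the theorems. Section 4 gives examples, and Section 5 summarizes. Appendix A contains the proofs.

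## 2 Related Work

Kinks are known to shape the minima of ReLU losses. Laurent and von Brecht [2] show that, for hinge-type losses, local minima are either flat or non-differentiable. Jin et al. [3] study shallow minima created by sampling, including those of a single ReLU. In one dimension, a dense glass is an integrated Brownian motion. Groeneboom, Jongbloed and Wellner [4] condition that process to stay positive, using a Markov structure that is unavailable here.

**Curvature at Global Minima.** Fyodorov and Le Doussal [5] use replicas to compute the Hessian spectrum at the minimum of a Gaussian field in an isotropic parabolic well. Xu and Zeng [6] treat the topologically trivial regime rigorously. Sellke [7] determines the bulk Hessian spectrum at all near-ground states of spherical spin glasses.

These are the closest results to ours. They require a twice differentiable field and a rotationally invariant background, and we remove both requirements. Chen, Lu and Sen [8] study a potential without rotational invariance, but for the different problem of counting critical points.

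**Tools from Spin Glasses.** Chen and Sen [9] compute spherical ground-state energies and differentiate them to describe the ground state. Without a background, and under a global concavity condition, our constant can be obtained by differentiating their formula. That formula does not apply to a general background.

Our Theorem 1 adapts two ideas of Subag: Hessian descent [10] and uniform concentration over many orthogonal replicas [11]. Equidistant families of near-ground states appear in [11] and in Auffinger and Chen [12], at overlaps determined by the Parisi measure. The new ingredient is Theorem 2, which locates such families without knowing that measure. Its proof uses the standard Ghirlanda–Guerra perturbation and Talagrand's positivity argument [13]. The passage to finitely many units is Lindeberg replacement, as in spin-glass universality [14].

## 3 Derivations

We first work with Gaussian fields. Let $S$ and $B$ be the unit sphere and closed unit ball in $\mathbb R^d$. Let $H_k(x)=d^{-1/2}\langle J_k,x^{\otimes k}\rangle$, where the $J_k$ are independent standard Gaussian tensors. For coefficients $c_k\ge0$, put
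$$H=\sum_{k\ge1}\sqrt{c_k}\,H_k,\qquad \xi(q)=\sum_{k\ge1}c_kq^k,\qquad f(u)=\xi''(1-u),\qquad I(u)=\int_0^u\sqrt f.$$
The covariance of $H$ is $\xi(x\cdot x')/d$. The loss is $L=F+H$, where $F$ is deterministic and may depend on $d$.

Fix $\gamma\in(\frac12,1)$, $h>0$, and a bounded function $\omega$ with $\omega(0+)=0$. We call the model *admissible* if $c_1\le h$, the gradient of $F$ is bounded by $h$ and $h$-Lipschitz on $B$, and
$$|u^{2-2\gamma}f(u)-1|\le\omega(u)\qquad(0<u\le1).\tag{5}$$
Condition (5) makes the field rough, since $\xi''(1)=\infty$. ReLUs give $\gamma=\frac34$.

A *reweighting* replaces $\sqrt{c_k}$ by $w_k\sqrt{c_k}$, where $|w_k-1|\le\frac1{50}$. Theorems 1 and 2 hold for every reweighting of an admissible model, with $L$ and $I$ referring to the reweighted model. The constants $u_0,c_0,c,C$ depend only on $(\gamma,h,\omega)$. We write *whp* for probability tending to one as $d\to\infty$, with the other parameters fixed.

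The first theorem compares the loss at an interior point with the loss on the band of the sphere above it.

**Theorem 1 (Loss Across a Band).** *There is $u_0\in(0,\frac12)$ such that the following hold for every $\varepsilon>0$.*

*(a) For each $u\in(0,1]$, whp every $m$ with $|m|^2=1-u$ satisfies*
$$\min_SL\le L(m)-I(u)+hu/2+\varepsilon.$$

*(b) There is an integer $\ell$ such that, for each $u\in(0,u_0]$, whp every $m$ with $|m|^2=1-u$ and all orthonormal $v_1,\dots,v_\ell\perp m$ satisfy*
$$\frac1\ell\sum_{i=1}^\ell L(m+\sqrt u\,v_i)\ge L(m)-I(u)-hu/2-\varepsilon.$$

Since $I(u)\asymp u^\gamma\gg u$, the background is negligible across a thin band. To use part (b) as a lower bound on $\min_SL$, however, we need many near-minimizers at the right mutual distance. Roughness supplies them.

**Theorem 2 (Near-Minimizers at Nearly Every Scale).** *There is $c_0>0$ with the following property. Suppose that*
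$$0<a<b<c_0\qquad\text{and}\qquad(a/b)^{1-\gamma}\log(1/a)<c_0.$$
*Then for every $\ell$ and $\eta>0$, whp there are $x_1,\dots,x_\ell\in S$ with*
$$L(x_i)\le\min_SL+\eta\qquad\text{and}\qquad a\le1-x_i\cdot x_j\le4b\quad(i\ne j).$$

Thus any gap between the small distance scales of the floor is at most polylogarithmic.

In high dimension, averaging $H$ over the points at overlap $e^{-t}$ with $x$ corresponds to evaluating it at $e^{-t}x$. We therefore measure the rise by
$$D_t(x)=H(e^{-t}x)-H(x).$$
The corresponding change in $F$ is at most $ht$.

**Theorem 3 (Universal Rise from a Rough Floor).** *Let*
$$K_\gamma=\frac{1-\gamma}{\gamma}\,\frac{\Gamma(1-\gamma)^2}{\Gamma(2-2\gamma)}.\tag{6}$$
*For every $\varepsilon>0$ there are $\eta,t_0>0$, depending only on $(\gamma,h,\omega,\varepsilon)$, such that for every admissible model and each $t\in(0,t_0)$, whp every $x\in S$ with $L(x)\le\min_SL+\eta t^\gamma$ satisfies*
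$$|D_t(x)-K_\gamma t^\gamma|\le\varepsilon t^\gamma.$$

The constant is the same for all backgrounds, convex or not. We now return to the ReLU sum.

**Theorem 4 (Curvature of Expectation at the Floor).** *Fix $h,\psi,r_{\max}>0$. In (1), suppose that $\nabla\mathcal L_0$ is $h$-Lipschitz and $|\nabla\mathcal L_0(0)|\le h\sqrt d$. Let $n/d\to\infty$ and $\Theta=\{|\theta|\le r_{\max}\sqrt d\}$. Let $\sigma$ have i.i.d. entries from a fixed law with mean zero and variance one.*

*For every $\varepsilon>0$ there are $\eta,\lambda_0>0$ such that, for each $\lambda\in(0,\lambda_0)$, whp every $\theta\in\Theta$ with $\mathcal L(\theta)\le\min_\Theta\mathcal L+\eta d\lambda^{3/2}$ satisfies*
$$\Big|\mathbb E_\sigma\mathcal L(\theta+\lambda\sigma)-\mathcal L(\theta)-\frac\varpi3\,d\sqrt{\rho\big(|\theta|/\sqrt d\big)}\,\lambda^{3/2}\Big|\le\varepsilon d\lambda^{3/2}.$$

At a point chosen independently of the glass, the rise is $O(d\lambda^2)+o(d)$. The entire leading term in Theorem 4 therefore comes from selection.

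## 4 Methods and Examples

We record some uses of these results. We have run no numerical experiments.

**A Training Loss.** Write $\varphi_j(x)=\mathrm{ReLU}(y_j+g_j\cdot x)$, and fit the noisy labels $\varphi_j(x_0)-\sqrt{n/d}\,\zeta_j$, with $|x_0|$ bounded. Up to an additive constant, half the mean squared error is
$$\frac1{2n}\sum_j\big(\varphi_j(x)-\varphi_j(x_0)\big)^2+\frac1{\sqrt{nd}}\sum_j\zeta_j\varphi_j(x).$$
By Bernstein's inequality and a net, the first term is uniformly close to its mean on bounded balls when $n/d\to\infty$. That mean has bounded Hessian, because $y_j$ has a bounded density. Up to a vanishing error, this loss is $\mathcal L(\sqrt d\,x)/d$, so Theorem 4 applies with bounded probes $\sigma$.

**Quantization.** Rounding with subtractive dither on a grid of spacing $\Delta$ adds independent uniform errors, with $\lambda=\Delta/\sqrt{12}$. In the regime of Theorem 4, one more bit divides the expected excess loss by $2^{3/2}$. A Hessian model predicts a factor of $4$.

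**Other Exponents.** Take $f(u)\sim Au^{2\gamma-2}$ and $t=\lambda^2/2$. The gradient variation is then $2(\xi'(1)-\xi'(1-t))\sim\rho\lambda^p$, where $p=4\gamma-2$ and $A=2^{p/2-2}p\rho$. Theorem 3 gives the rise per parameter
$$\sqrt{p/8}\;K_{(2+p)/4}\,\sqrt\rho\,\lambda^{1+p/2}\qquad(0<p<2).$$
As $p\to2$, this tends to $\sqrt\rho\,\lambda^2$. That is the rise for a semicircular Hessian spectrum of variance $\rho$ with its edge at zero, in agreement with the marginally stable minima of [5, 7].

## 5 Summary

We found the curvature of expectation at the minimizers of an isotropic gradient glass. It follows a $\frac32$ power law with constant $\varpi/3$, for every background with bounded Hessian. The background drops out because the floor branches at nearly every small scale, and below those scales the glass dominates.

The results concern near-global minimizers, independent units, and $n\gg d$. They do not determine the constant when $n$ is proportional to $d$, or at the higher points where a training algorithm may stop.

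## Appendix A: Proofs

We use Gaussian concentration, Dudley's bound, the Efron–Stein inequality and the contraction principle in their standard forms [15]. Every Gaussian extremum below is within $o(1)$ of its mean whp.

We also use two published results for mixtures whose coefficients decay exponentially. They are stated in our normalization.

- **Derivatives** ([10], Lemmas 3 and 11 of the arXiv version). Whp the first three derivatives of $H$ have operator norms bounded on $B$, independently of $d$. For each $\varepsilon>0$ there is $\delta>0$ such that whp, at every $x\in B\setminus\{0\}$, the Hessian has at least $\delta d$ eigenvalues below $-2\sqrt{\xi''(|x|^2)}+\varepsilon$. A linear term does not affect these statements.
- **Ground state** ([9], Proposition 2, in the form of [10], Proposition 2). If $c_1=0$ and $(\xi'')^{-1/2}$ is concave on $(0,1]$, then $\mathbb E\min_SH\to-\int_0^1\sqrt{\xi''}$.

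**Preliminary estimates.** For $N\ge1$,
$$\sum_{N\le k<2N}c_k\le CN^{-2\gamma},\qquad\sum_{k\ge N}c_k\ge cN^{-2\gamma}.\tag{7}$$
The upper bound follows from $c_1\le h$ and from (5) at $u=1/(2N)$. For the lower bound, evaluate $f$ at $u=\epsilon/N$, with $\epsilon$ a small constant. The value is at least $\frac12(N/\epsilon)^{2-2\gamma}$. Degrees below $N$ contribute at most $CN^{2-2\gamma}$, and the others at most $Cu^{-2}\sum_{k\ge N}c_k$.

We have $|x^{\otimes k}-x'^{\otimes k}|\le\min(2,k|x-x'|)$ on $B$. For any multipliers $\mu_k$, Dudley's bound therefore gives
$$\mathbb E\sup_B\Big|\sum_{N\le k<2N}\mu_k\sqrt{c_k}H_k\Big|\le CN^{-\gamma}\sqrt{\log2N}\max_{N\le k<2N}|\mu_k|.\tag{8}$$
Summing over dyadic $N$ shows that $H$ is continuous. It also shows that $\mathbb E\sup_B|H(\kappa x)-H(x)|\to0$ as $\kappa\uparrow1$, uniformly in $d$. The field $H(\kappa\,\cdot)$ has exponentially decaying coefficients, so it is Lipschitz whp. Hence $L$ is *equicontinuous*: for each $\varepsilon$ there is $\delta$ such that whp $L$ changes by at most $\varepsilon$ over distances at most $\delta$. All these estimates survive reweighting.

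Every derivative of $f$ is monotone. Bounding derivatives by difference quotients lets us differentiate the asymptotic (5), with errors controlled by $\omega$. Thus
$$\frac{3f'^2}{2ff''}\longrightarrow\frac{3(1-\gamma)}{3-2\gamma}<\frac34\qquad(u\to0).$$
Choose $u_0$ so that this ratio is at most $\frac45$ on $(0,2u_0]$. Reweighting multiplies it by at most $(51/49)^4<\frac54$, so it stays below one. Equivalently, $f^{-1/2}$ is concave on $(0,2u_0]$ for every reweighting.

### Proof of Theorem 1

Replace $H$ by $H(\kappa\,\cdot)$, with $\kappa$ close to one. This changes $H$ and $I$ by uniformly small amounts. The new $f$ is $\kappa^4f(1-\kappa^2+\kappa^2u)$, so $f^{-1/2}$ remains concave on $[0,u_0]$. We may therefore assume exponential decay.

(a) Start at $m$ and take $N$ steps of length $\sqrt{u/N}$. At the current point $x$, choose the direction in the span of the $\delta d$ low eigenvectors of $\nabla^2H(x)$. Choose it orthogonal to $x$, $\nabla H(x)$, $m$ and $\nabla F(m)$.

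Each step adds $u/N$ to $|x|^2$ and lowers $H$ by at least
$$\frac uN\Big(\sqrt{\xi''(|x|^2)}-\frac\varepsilon2\Big)-O(N^{-3/2}).$$
If $m=0$, choose the first direction using only the orthogonality conditions, at cost $O(1/N)$.

The endpoint $x$ lies in $S$, with $|x-m|^2=u$ and $x-m\perp\nabla F(m)$. Hence $F(x)\le F(m)+hu/2$, where only the Lipschitz constant of $\nabla F$ is used. Summing the steps and taking $N$ large proves (a).

(b) Fix $m$. On the unit sphere of $m^\perp$, the field
$$Y(v)=H(m+\sqrt u\,v)-H(m)-\sqrt u\,\nabla H(m)\cdot v$$
has covariance $\xi_u(v\cdot v')/d$, where
$$\xi_u(q)=\xi(1-u+uq)-\xi(1-u)-uq\,\xi'(1-u).$$
Since $\xi_u''(q)=u^2f(u(1-q))$, the ground-state formula gives $\mathbb E\min Y\to-I(u)$.

For an orthonormal frame, $\ell^{-1}\sum_iY(v_i)$ has variance at most $\xi(1)/(\ell d)$. Its minimum over frames has mean at least $\mathbb E\min Y$. By Gaussian concentration, for large $d$ that minimum is below $-I(u)-\varepsilon/3$ with probability at most $e^{-c\varepsilon^2\ell d}$.

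Take a $\delta$-net of the possible $m$, with at most $(3/\delta)^d$ points. For $\ell$ large, independently of $u$, a union bound covers the net. The omitted linear terms average to $O(\ell^{-1/2})$, because $|\ell^{-1}\sum_iv_i|=\ell^{-1/2}$.

Any $m$ and its frame can be rotated to a net point, moving each point by at most $2\delta$. This costs $O(\delta)$, since $H$ is Lipschitz whp. Finally,
$$\frac1\ell\sum_iF(m+\sqrt u\,v_i)\ge F(m)-h\ell^{-1/2}-hu/2.$$
Choose $\delta$ small and then $\ell$ large. ∎

### Proof of Theorem 2

Put $\tau=\sqrt{ab}$. Consider the minimum of $\max_iL(x_i)-\min_SL$ over tuples satisfying the distance constraints. This quantity concentrates. It therefore suffices to show that, for each small $\eta$, every subsequence of dimensions has a further subsequence on which the points exist with probability bounded below.

*Step 1: a Gibbs measure.* Let $X_k=\delta2^{-k}H_k'$, where the $H_k'$ are independent copies of the $H_k$. For $z\in[1,2]^{\mathbb N}$, let $\langle\cdot\rangle$ denote the probability measure with weights proportional to
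$$\exp\Big(-\beta d\Big(L-\sum_kz_kX_k\Big)\Big)$$
on a $\delta$-net of $S$ with at most $(3/\delta)^d$ points.

The perturbation is $O(\delta)$ uniformly on $S$ whp. A sample is whp within $2\beta^{-1}\log(3/\delta)$ of the perturbed minimum on the net. By equicontinuity, we can fix $\delta$ small and then $\beta$ large so that a sample satisfies $L(x)\le\min_SL+\eta$ whp.

We recall how to obtain the Ghirlanda–Guerra identities. Let $\Phi(z)$ be the expected log partition function divided by $\beta d$. It is convex and $C$-Lipschitz in each $z_k$. Fix $s\in(0,1)$. The average $\langle e^{\pm\beta dsX_k}\rangle$ is a ratio of partition functions. By Markov's inequality and concentration, $X_k(x)$ is whp within $o(1)$ of the interval
$$\Big[\frac{\Phi(z)-\Phi(z-se_k)}s,\ \frac{\Phi(z+se_k)-\Phi(z)}s\Big].$$
The length of this interval, averaged over $z_k\in[1,2]$, is $O(s)$.

Since $s$ is arbitrary and $\sup|X_k|$ is bounded in $L^2$, we get $\mathbb E\langle|X_k-\mathbb E\langle X_k\rangle|\rangle\to0$ on average over uniform $z$. These quantities are at most $C2^{-k}\sqrt{\log2k}$. So we can choose $z=z(d)$ for which all of them tend to zero.

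For independent samples $x_i$, put $R_{ij}=x_i\cdot x_j$ and $U_{ij}=1-R_{ij}$. If $\Psi$ is a bounded continuous function of the overlaps of the first $\ell$ samples, Gaussian integration by parts gives
$$\mathbb E\langle\Psi X_k(x_1)\rangle=\beta z_k\delta^24^{-k}\,\mathbb E\Big\langle\Psi\Big(\sum_{i\le\ell}R_{1i}^k-\ell R_{1,\ell+1}^k\Big)\Big\rangle.$$
Pass to a subsequence on which the overlap array converges in law. Let $U$ have the limiting law $\nu$ of $U_{12}$. The left side factorizes in the limit, and moments determine laws on a compact interval. Hence, given the overlaps of the first $\ell$ samples, for each $i\le\ell$,
$$U_{i,\ell+1}\ \text{ has law }\ \frac1\ell\Big(\nu+\sum_{j\le\ell,\ j\ne i}\delta_{U_{ij}}\Big).\tag{9}$$

*Step 2: from pairs to families.* For $0<\alpha<\alpha'\le\infty$, let $A_\ell$ be the event that $U_{ij}>\alpha$ for all distinct $i,j\le\ell$ and $U_{1j}<\alpha'$ for all $j\le\ell$. By (9) and a union bound, in the limit,
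$$\mathbb P(A_{\ell+1})\ge\mathbb P(A_\ell)\big(1-\mathbb P(U\le\alpha)-\mathbb P(U\ge\alpha')\big)=\mathbb P(A_\ell)\,\nu\big((\alpha,\alpha')\big).$$

First take $\alpha>1$ and $\alpha'=\infty$. Then $A_\ell$ is impossible for large $\ell$, because $|\sum_ix_i|^2\ge0$. Thus $U\le1$ almost surely.

Next take $(\alpha,\alpha')=(a,b)$. The event $A_\ell$ is open, and the triangle inequality gives $U_{ij}<4b$ on it. The theorem therefore follows if $\nu((a,b))>0$.

*Step 3: excluding a gap.* For real $k\ge1$, define the increasing function $T(k)=\beta\,\mathbb E\min(1,kU)$. Integration by parts and $0\le U\le1$ give, for integer $k$,
$$-\lim_d\sqrt{c_k}\,\mathbb E\langle H_k\rangle=\beta c_k\,\mathbb E\big[1-(1-U)^k\big]\asymp c_kT(k),\tag{10}$$
with absolute implied constants. By (8), we may sum (10) over $k$. Summing over $k\ge N$ yields
$$T(N)\sum_{k\ge N}c_k\le CN^{-\gamma}\sqrt{\log2N}.$$
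With (7), this gives a bound independent of $\beta$ and $\delta$:
$$T(N)\le CN^\gamma\sqrt{\log2N}.\tag{11}$$

For a bound in the other direction, apply Theorem 1(a) at $m=e^{-\tau}x$, where $x$ is a sample. If $c_0$ is small and $\eta\ll\tau^\gamma$, then whp
$$H(e^{-\tau}x)-H(x)\ge I(1-e^{-2\tau})-2h\tau-2\eta\ge c\tau^\gamma.$$
Taking expectations and using (10), we obtain
$$\sum_kc_k\min(1,k\tau)\,T(k)\ge c\tau^\gamma.\tag{12}$$

Suppose that $\nu((a,b))=0$. Splitting into $U\le a$ and $U\ge b$, and using (11), gives
$$T(k)\le ka\,T(1/a)+T\big(\min(k,1/b)\big)\le C\sqrt{\log(1/a)}\,\big(ka^{1-\gamma}+\min(k,1/b)^\gamma\big).$$
Sum over dyadic blocks using (7). Since $\frac12<\gamma<1$, the left side of (12) is at most
$$C\sqrt{\log(1/a)}\,\big(a^{1-\gamma}\tau^{2\gamma-1}+\tau b^{\gamma-1}\big)=2C\tau^\gamma\sqrt{(a/b)^{1-\gamma}\log(1/a)}.$$
For small $c_0$, this contradicts (12). ∎

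### Proof of Theorem 3

We prove that, uniformly over admissible models and $|s|\le\frac1{50}$,
$$\liminf_{d\to\infty}\Big[\mathbb E\min_S(L-sD_t)-\mathbb E\min_SL\Big]\ge-\Big(s+\frac{s^2}2\Big)K_\gamma t^\gamma-o(t^\gamma).\tag{13}$$
This suffices. By (13) and concentration, whp every $x$ in the theorem satisfies
$$sD_t(x)\le(s+s^2/2)K_\gamma t^\gamma+\eta t^\gamma+o(t^\gamma).$$
Using both signs of $s$ gives
$$|t^{-\gamma}D_t(x)-K_\gamma|\le K_\gamma|s|/2+(\eta+o(1))/|s|.\tag{14}$$
We then choose $|s|$, $\eta$ and $t_0$ small, in that order.

The field $L^w=L-sD_t$ is the reweighting with $w_k=1+s(1-e^{-kt})$. Write $f^w$ and $I^w$ for its associated functions. Let $M(u)$ and $M^w(u)$ be the expected minima of $L$ and $L^w$ over $|m|^2=1-u$.

Fix $\gamma<\alpha'<\alpha<1$, and put $a=t^\alpha$ and $b=t^{\alpha'}$. Then $t\ll a\ll b\ll t^\gamma$, and Theorem 2 applies for small $t$.

*Step 1: reduction to a band.* Fix $\epsilon>0$, and take $\ell$ from Theorem 1(b) for $L^w$. Choose a finite grid of mesh $\delta$ in $[a,4b]$. Theorem 2 supplies arbitrarily many points within $\epsilon$ of $\min_SL^w$. Color each pair by a grid value nearest to $1-x_i\cdot x_j$.

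By Ramsey's theorem, some $\ell$ of the points have a single color $u$. Their Gram matrix is entrywise within $\delta$ of $(1-u)\mathbf1\mathbf1^T+uI_\ell$. The square roots of these two matrices differ by at most $\sqrt{\ell\delta}$ in operator norm. So moving each point by at most $\sqrt{\ell\delta}$ produces exactly the latter Gram matrix. When $d>\ell$, the moved points have the form $m+\sqrt u\,v_i$ of Theorem 1(b).

Choose $\delta$ small enough that the move costs at most $\epsilon$. By Theorem 1(b) and concentration, for each large $d$ some grid value $u$ satisfies
$$M^w(0)\ge M^w(u)-I^w(u)-hu/2-4\epsilon.$$
At every grid value, Theorem 1(a) gives $M(0)\le M(u)-I(u)+hu/2+2\epsilon$. Hence
$$M^w(0)-M(0)\ge\big[M^w(u)-M(u)\big]-\big[I^w(u)-I(u)\big]-hu-6\epsilon.\tag{15}$$

*Step 2: the coarse terms.* We have $hu\le4hb=o(t^\gamma)$. By (8) and homogeneity of the $H_k$,
$$|M^w(u)-M(u)|\le\mathbb E\sup_{|m|^2=1-u}|D_t(m)|\le C\sum_{N\text{ dyadic}}tN^{1-\gamma}e^{-Nu/2}\sqrt{\log2N}.$$
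The sum is at most $Ctu^{\gamma-1}\sqrt{\log(2/u)}$. This is $o(t^\gamma)$, because $u\ge t^\alpha$.

*Step 3: the band term.* Put
$$f_t(v)=\sum_k(1-e^{-kt})\,k(k-1)c_k(1-v)^{k-2}=f(v)-e^{-2t}f\big(1-e^{-t}(1-v)\big).$$
For either sign of $s$, we have $w_k^2-1\le(2s+s^2)(1-e^{-kt})$. Concavity of the square root gives
$$I^w(u)-I(u)\le\int_0^u\frac{f^w-f}{2\sqrt f}\le\Big(s+\frac{s^2}2\Big)\int_0^u\frac{f_t}{\sqrt f}.$$
For small $v$,
$$0\le f_t(v)\le\min\big(f(v),\ t(|f'(v)|+2f(v))\big)\le Cv^{2\gamma-2}\min(1,t/v).$$
Substitute $v=ty$. Since $u/t\to\infty$, condition (5) and dominated convergence give, uniformly for $u\in[a,4b]$,
$$t^{-\gamma}\int_0^u\frac{f_t}{\sqrt f}\longrightarrow\int_0^\infty y^{1-\gamma}\big(y^{2\gamma-2}-(1+y)^{2\gamma-2}\big)\,dy.$$
Write the bracket as $(2-2\gamma)\int_0^1(y+z)^{2\gamma-3}dz$, and integrate first in $y$. In terms of the beta function, the result is
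$$(2-2\gamma)\,\mathrm B(2-\gamma,1-\gamma)\int_0^1z^{\gamma-1}dz=\frac{1-\gamma}{\gamma}\,\mathrm B(1-\gamma,1-\gamma)=K_\gamma.$$
Substituting into (15) and letting $\epsilon\to0$ proves (13). ∎

### Proof of Theorem 4

Constants may now depend on $h,\psi,r_{\max}$. Put $x=\theta/\sqrt d$ and $\varphi=\mathrm{ReLU}$, and write
$$\frac{\mathcal L(\sqrt d\,x)}d=L_n(x)=F(x)+G(x),\qquad G(x)=\frac1{\sqrt{nd}}\sum_j\zeta_j\varphi(y_j+g_j\cdot x).$$
Then $\nabla F$ is $h$-Lipschitz and $|\nabla F(0)|\le h$. Define $G_\lambda$ like $G$, with $\varphi$ replaced by $\varphi_\lambda(z)=\mathbb E\varphi(z+\lambda Z)$. Unless indicated otherwise, extrema are over $|x|\le r_{\max}$.

*Step 1: regularity.* Let $W$ be the matrix with rows $g_j$, so that $\mathbb E\|W\|^2\le Cn$. Given the $y_j$ and $g_j$, both $G$ and $G_\lambda$ have subgaussian increments with scale $\|W\|\,|x-x'|/\sqrt{nd}$. For $\delta\le\frac12$, Dudley's bound gives
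$$\mathbb E\sup_{|x-x'|\le\delta}|G(x)-G(x')|\le C\delta\sqrt{\log(1/\delta)},\tag{16}$$
and the same holds for $G_\lambda$.

The extrema used below also concentrate. Apply the one-sided Efron–Stein inequality, evaluating each resampled field at the original optimizer. The squared summands there total at most $C(n+\|W\|^2)/(nd)$. Each resampled summand has second moment at most $C/(nd)$. The variance is therefore $O(1/d)$. In particular, the bound in (16) also holds whp.

*Step 2: averaging over $\sigma$.* Let $e_j$ be the Kolmogorov distance between $N(0,1)$ and the law of $g_j\cdot\sigma/\sqrt d$ given $g_j$. The Lindeberg central limit theorem gives $e_1\to0$ in probability. The function
$$\chi_j(z)=\mathbb E_\sigma\varphi(z+\lambda g_j\cdot\sigma/\sqrt d)-\varphi_\lambda(z)$$
is $e_j$-Lipschitz and bounded by $\lambda(1+|g_j|/\sqrt d)$. By the contraction principle,
$$\mathbb E\sup_x\Big|\sum_j\zeta_j\chi_j(y_j+g_j\cdot x)\Big|\le C\sqrt n+C\big(n\,\mathbb E[e_1^2|g_1|^2]\big)^{1/2}=o(\sqrt{nd}).$$
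Averaging changes $F$ by at most $h\lambda^2/2$. Thus whp, uniformly in $x$,
$$\mathbb E_\sigma L_n(x+\lambda\sigma/\sqrt d)-L_n(x)=G_\lambda(x)-G(x)+O(\lambda^2).\tag{17}$$

*Step 3: the covariance on a sphere.* Fix $r>\lambda$, and define $t$ by $r^2(1-e^{-2t})=\lambda^2$. For $x\in S$, put
$$\widetilde D(x)=G_\lambda(e^{-t}rx)-G(rx).$$
Expand $\varphi(y+rz)$ in orthonormal Hermite polynomials in $z$, with coefficients $\alpha_k(y)$. By Mehler's formula, $\varphi_\lambda(y+e^{-t}rz)$ has coefficients $e^{-kt}\alpha_k(y)$.

Hence $(G(r\,\cdot),\widetilde D)$ has the covariance of $(H,D_t)$ with $c_k=\mathbb E\alpha_k(y)^2$, apart from a centered constant term in the first component. That term does not affect expected minima.

Differentiating the covariance twice in the correlation gives $r^2$ times the bivariate normal density at $(-y/r,-y/r)$, averaged over $y$. Therefore
$$f(u)=\frac{r^2\,\mathbb E\exp\big(-y^2/(r^2(2-u))\big)}{2\pi\sqrt{u(2-u)}}=A_ru^{-1/2}\big(1+O(u)\big),\qquad A_r=2^{-3/2}r^3\rho(r).\tag{18}$$
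For any fixed $r_1>0$, the models $(F(r\,\cdot)+H)/\sqrt{A_r}$ with $r\in[r_1,r_{\max}]$ are thus admissible, with common parameters and $\gamma=\frac34$.

*Step 4: Gaussian replacement.* For fixed $r,\lambda,s$, we claim that
$$\mathbb E\min_S\big(L_n(r\,\cdot)-s\widetilde D\big)-\mathbb E\min_S\big(F(r\,\cdot)+H-sD_t\big)\longrightarrow0.\tag{19}$$
By (16) and equicontinuity, we may restrict both minima to a $\delta$-net. Replace them by the soft minimum $-(\beta d)^{-1}\log\sum e^{-\beta d(\cdot)}$. This costs at most $\beta^{-1}\log(3/\delta)$.

Now replace the $n$ independent centered summands, one at a time, by Gaussian fields with the same covariance. The first two Taylor terms agree in expectation. For a summand $X$, Jensen's inequality bounds the remainder by
$$C(\beta d)^2\,\big\langle|X|^3e^{\beta d|X|}\big\rangle\big\langle e^{\beta d|X|}\big\rangle,$$
where the Gibbs measure omits $X$ and is independent of it.

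At each point, $\sqrt{nd}\,X$ is subgaussian with a uniform constant. The expected remainder is therefore $O(\beta^2d^2(nd)^{-3/2})$. The total is $O(\beta^2\sqrt{d/n})\to0$. Letting $\beta\to\infty$ and then $\delta\to0$ proves (19).

*Step 5: excluding the origin.* The exact formula in (18) gives $I(1)\ge cr^{3/2}$ for small $r$. The gradient of $F(r\,\cdot)$ is $hr^2$-Lipschitz. The proof of Theorem 1(a) with $u=1$, together with (19) at $s=0$, shows that whp
$$\min_{rS}L_n\le F(0)-cr^{3/2}+hr^2/2+o(1).$$
For a small fixed $r$, this is below $F(0)-c'$ for some $c'>0$. Also, $L_n(0)=F(0)+o(1)$ whp. By (16), there is $r_1>0$ such that whp every point within $c'/2$ of the minimum has $|x|\ge r_1$.

*Step 6: conclusion.* Take a finite grid of radii with mesh $\lambda^2$ in $[r_1,r_{\max}]$. Suppose that $L_n(x)\le\min L_n+\eta\lambda^{3/2}$. Let $\hat x=x/|x|$, and let $r$ be a grid radius nearest to $|x|$. Since $t\sim\lambda^2/(2r^2)$, the bound (16) shows that, for small $\lambda$,
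$$L_n(r\hat x)\le\min_{rS}L_n+2\eta\lambda^{3/2},$$
$$G_\lambda(x)-G(x)=\widetilde D(\hat x)+O\big(\lambda^2\sqrt{\log(1/\lambda)}\big).$$

By (19), inequality (13) holds for the ReLU fields divided by $\sqrt{A_r}$. By concentration, so does its consequence (14), with $\eta$ multiplied by a constant, at all grid radii simultaneously. For small $\eta$ and $\lambda_0$, it follows that $\widetilde D(\hat x)$ is within $\frac12\varepsilon\lambda^{3/2}$ of
$$K_{3/4}\sqrt{A_r}\,\Big(\frac{\lambda^2}{2r^2}\Big)^{3/4}=\frac{\Gamma(1/4)^2}{3\sqrt\pi}\,2^{-3/2}\sqrt{\rho(r)}\,\lambda^{3/2}=\frac\varpi3\sqrt{\rho(r)}\,\lambda^{3/2}.$$
Combining this with (17) and the continuity of $\rho$ completes the proof. ∎
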